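# PolarQR: An Exactly Unbiased Polar Oracle from a Single QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-gradient optimizers such as Muon and PolarGrad need the polar factor of a matrix at every step. It is usually computed by polynomial or rational iterations, whose number of inner steps grows with the condition number of the gradient. In this paper, we show that no inner iteration is needed. One unpivoted QR factorization of a complex Gaussian sketch, with explicit weights on its pivots, gives a real random matrix whose expectation is exactly the polar factor and whose relative variance is at most $4/\pi-1<0.28$. This holds for every matrix, whatever its size, rank or condition number. The result follows from an exact identity: in expectation, this QR factorization is an eigendecomposition whose log-eigenvalues carry logistic noise. The identity also gives unbiased estimates of the nuclear norm, of Shampoo's inverse roots and of a broad class of matrix functions. One further linear solve yields a direction of spectral norm at most one that captures, on average, at least a fraction $\pi/4$ of the nuclear norm. For rank $r$, accuracy $\varepsilon$ is reached with $O(\log\log(r/\varepsilon))$ matrix operations, again for any condition number. We prove that rational iterations of bounded degree cannot match these guarantees, even when randomized or tuned to the input. Finally, we derive convergence rates for PolarGrad with a fixed number of matrix operations per step. All results are in exact arithmetic.

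## 1 Introduction

Muon [16] replaces the gradient or momentum of a weight matrix by its orthogonal polar factor. Lau, Long and Su [19] interpret this as preconditioning against gradient anisotropy, and introduce PolarGrad, which also scales the update by the nuclear norm. They stress that such an optimizer depends on the *polar oracle* that computes its direction. For a gradient with condition number $\kappa$, the Newton–Schulz (NS) iteration needs of order $\log\kappa$ inner steps, and the QDWH algorithm [21] needs of order $\log\log\kappa$. The oracle is therefore most expensive where there is most anisotropy to remove. In [19], this is the explanation proposed for the difficulty of using Muon on embedding and head layers.

Must the cost of removing gradient anisotropy grow with that anisotropy? For rational iterations the answer is yes, since QDWH and ZOLO-PD already use Zolotarev's optimal approximations of the sign function [22]. A QR factorization has a fixed cost, but its orthogonal factor is a different matrix from the polar factor, as [19] points out. We show that one QR factorization nevertheless suffices. Let $G\in\mathbb R^{m\times n}$ have rank $r$ and polar factor $U$. Draw a standard complex Gaussian matrix $\Omega\in\mathbb C^{n\times r}$ and compute

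$$
G^\top G\,\Omega=QR,\qquad 
\widetilde U=\frac{2\sqrt2}{\pi}\,\operatorname{Re}\left[GQ\,\operatorname{Diag}\left(\frac{\Gamma(\ell+1/4)}{\Gamma(\ell)\sqrt{R_{\ell\ell}}}\right)_{\ell\le r}Q^*\right].\tag{1}
$$

Then, for every $G$,

$$
\mathbb E\,\widetilde U=U\qquad\text{and}\qquad \mathbb E\,\widetilde U\widetilde U^\top\preceq\frac4\pi\,UU^\top .\tag{2}
$$

Formula (1) has no tunable coefficient and uses no estimate of the singular values.

**Contributions.** Our main result is an exact matrix-valued identity for the QR factorization of a Gaussian sketch (Theorem 3.1). It gives (2), as well as unbiased estimates of matrix powers with a variance bound that does not depend on the matrix (Theorems 3.2 and 3.3). We then construct a spectrally bounded oracle and a high-accuracy oracle, whose operation counts are also free of the condition number (Theorems 3.4 and 3.5). A lower bound separates these oracles from all polynomial and rational iterations (Theorem 3.6). We derive convergence rates for the realized optimizers, including the momentum-first method, whose inexact analysis is left open in [19]. Finally, we show that the same factorization realizes explicit preconditioners (Theorem 4.1).

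**Notation.** We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_{\rm S}$ for the Frobenius, nuclear and spectral norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|$ for the Euclidean norm. If $G=\sum_{j\le r}\sigma_ju_jv_j^*$ is a compact SVD, then $\operatorname{msgn}(G):=\sum_ju_jv_j^*$ and $\kappa_G:=\sigma_1/\sigma_r$. A function of a positive semidefinite matrix acts on its positive eigenvalues and is zero on its kernel. Real parts are taken entrywise.

A standard complex Gaussian matrix has independent entries whose real and imaginary parts are independent $N(0,1/2)$ variables. QR factorizations are thin and unpivoted, with $R_{\ell\ell}>0$, and $q_\ell$ is the $\ell$th column of $Q$. We set

$$
c(\zeta):=\Gamma(1+\zeta)\Gamma(1-\zeta)=\frac{\pi\zeta}{\sin\pi\zeta},\qquad 
\theta(\zeta):=\frac{c(2\zeta)}{c(\zeta)^2}=\frac{\tan\pi\zeta}{\pi\zeta}.
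$$

Throughout, $Z$ is the ratio of two independent standard exponential variables. Thus $\mathbb P(Z>z)=1/(1+z)$, the variable $\log Z$ is standard logistic, and $\mathbb EZ^\zeta=c(\zeta)$ for $|\operatorname{Re}\zeta|<1$.

## 2 Related Work

We review work on polar oracles, and then the results on random matrices that are closest to our identity.

### 2.1 Polar Oracles and Inexact Orthogonalization

The Polar Express [2] and CANS [14] optimize the coefficients of the NS iteration, and [28] adapts the iteration to an estimated spectrum. QDWH and ZOLO-PD [21, 22] use rational functions, an approach extended to fractional powers in [26]. These algorithms call QR factorizations, but only to evaluate a rational function of the input. Randomized truncation [24] can remove the bias of a convergent iteration, and its output is then a random rational function. All of these methods are subject to Theorem 3.6.

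The effect of oracle error on convergence is studied in [4, 18, 19, 23, 25]. With a fixed number of inner steps, these guarantees either assume a bound on the oracle error or lose a factor depending on the spectrum or the rank. For instance, [23] avoids spectral assumptions by measuring stationarity in the Frobenius norm rather than the nuclear norm.

SOAP [29] and Dion [1] use QR factorizations inside warm-started power iterations. The QLP and randomized URV decompositions [6, 27] use them to approximate singular values. Diakonikolas, Tzamos and Kane [9] compute multiplicatively accurate eigendecompositions in strongly polynomial time by power iteration from a random start. Independence of the condition number is thus known to be possible at polynomial cost. Our contribution is exactness in expectation from one factorization, and a doubly logarithmic operation count at high accuracy.

### 2.2 Random Sketches and Random Matrices

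The expected projector onto a Gaussian sketch is approximately a ridge filter $S(S+\lambda I)^{-1}$, with an error controlled by an effective rank [7, 8]. Under determinantal sampling this relation is exact [20]. Unbiased estimates of a matrix itself from its sketches appear in [10]. Theorem 3.1 gives an exact relation for a plain complex Gaussian sketch, for all $\lambda$ at once, and hence for nonlinear functions of the matrix.

Our proof starts from the Gelfand–Naimark integral [13, 17]. Its scalar step has close predecessors. Forrester [11] computed the expected log-pivots as Lyapunov exponents. The law of a single normalized pivot is essentially the signal-to-interference distribution of Gao, Smith and Clark [12]. We have not found the matrix-valued identity, or the estimators that follow from it, in earlier work.

## 3 Polar Oracles from One QR Factorization

### 3.1 QR Factorization as an Eigendecomposition in Expectation

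We first normalize the pivots of a sketch.

**Definition 3.1 (Normalized pivots).** Let $B\in\mathbb C^{n\times N}$ have rank $r\ge1$, let $\Omega\in\mathbb C^{N\times r}$ be standard complex Gaussian, and let $B\Omega=QR$. Independently of $\Omega$, draw $\chi_\ell\sim\mathrm{Gamma}(\ell,1)$ for $\ell\le r$. The *normalized pivots* are $\Lambda_\ell:=R_{\ell\ell}^2/\chi_\ell$.

The rank need not be known. One may draw more columns and stop at the first zero pivot, which almost surely has index $r+1$.

**Theorem 3.1 (Logistic identity).** *Let $S:=BB^*=\sum_{j\le r}s_jv_jv_j^*$ be an eigendecomposition. For every Borel function $\phi\colon(0,\infty)\to\mathbb C$ with $\mathbb E|\phi(s_jZ)|<\infty$ for all $j$,*

$$
\mathbb E\sum_{\ell=1}^r\phi(\Lambda_\ell)\,q_\ell q_\ell^*=\sum_{j=1}^r\mathbb E[\phi(s_jZ)]\,v_jv_j^*.\tag{3}
$$

The noise $Z$ on an eigenvalue depends neither on the other eigenvalues nor on the dimension. For example, the indicator of $(\lambda,\infty)$ gives a random orthogonal projector whose mean is exactly $S(S+\lambda I)^{-1}$.

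For a power function, the noise contributes only a known constant. Moreover, the $q_\ell$ are orthonormal, so the square of the random matrix in (3) has the same form, with $\phi^2$ in place of $\phi$. The identity therefore gives both the mean and the variance. The variables $\chi_\ell$ can then be averaged out.

**Theorem 3.2 (Matrix powers).** *Let $A$ be real symmetric positive semidefinite of rank $r\ge1$, let $t\ge1$ be an integer, and let $A^t\Omega=QR$. For real $p$ with $|p|<2t$, put $\zeta:=p/(2t)$ and*

$$
\widehat P_p:=\frac1{c(\zeta)}\operatorname{Re}\sum_{\ell=1}^r\frac{\Gamma(\ell-\zeta)}{\Gamma(\ell)}\,R_{\ell\ell}^{2\zeta}\,q_\ell q_\ell^*.
$$

*Then $\mathbb E\widehat P_p=A^p$. If $|p|<t$, then $\mathbb E\widehat P_p^{\,2}\preceq\theta(\zeta)A^{2p}$. Equivalently, for every $x\in\mathbb R^n$,*

$$
\mathbb E\|\widehat P_px-A^px\|^2\le(\theta(\zeta)-1)\,\|A^px\|^2 .
$$

### 3.2 The PolarQR Oracle

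**Definition 3.2 (PolarQR).** Given $G\in\mathbb R^{m\times n}$, apply Theorem 3.2 to $A=G^\top G$ and return

$$
\widetilde U:=G\widehat P_{-1/2},\qquad \widetilde H:=\widehat P_{1/2},\qquad \tilde\nu:=\langle G,\widetilde U\rangle .
$$

All outputs are zero if $G=0$. We write $\theta_t:=\theta(1/(4t))$.

The default choice $t=1$ gives (1). It costs four matrix products and one QR factorization, and $\theta_1=4/\pi$. Each squaring of $A$ divides the variance bound by about four: $\theta_2<1.055$ and $\theta_4<1.014$.

**Theorem 3.3 (Unbiased polar decomposition).** *Let $G$ have rank $r$, and put $U=\operatorname{msgn}(G)$ and $H=(G^\top G)^{1/2}$. Then*

$$
\mathbb E\widetilde U=U,\qquad\mathbb E\widetilde H=H,\qquad\mathbb E\tilde\nu=\|G\|_{\rm nuc},
$$

$$
\mathbb E\widetilde U\widetilde U^\top\preceq\theta_tUU^\top,\qquad\mathbb E\widetilde H^2\preceq\theta_tH^2,\qquad\mathbb E\tilde\nu^2\le\theta_t\|G\|_{\rm nuc}^2 .
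$$

*In particular, $\mathbb E\|\widetilde U^\top u_j-v_j\|^2\le\theta_t-1$ for every singular pair $(u_j,v_j)$, and $\mathbb E\|\widetilde U-U\|_{\rm F}^2\le(\theta_t-1)r$.*

The smallest singular direction thus has the same guarantee as the largest. A single sample $\widetilde U$ need not be orthogonal, however, and analyses in the spectral norm require a bounded direction. One linear solve provides it.

**Theorem 3.4 (Bounded PolarQR).** *Let $V:=\widetilde U/\theta_t$ and $W:=2V(I+V^\top V)^{-1}$. Then $\|W\|_{\rm S}\le1$ always, and*

$$
\mathbb E\langle G,W\rangle\ge\frac1{\theta_t}\|G\|_{\rm nuc}\ge\frac\pi4\|G\|_{\rm nuc}.
$$

### 3.3 High Accuracy without the Condition Number

Ordinary preconditioning is not available for the polar decomposition, because multiplying $G$ by a preconditioner changes its polar factor. Theorem 3.1 offers a substitute. It implies that $q_\ell$ has little weight on eigenvalues far from $\Lambda_\ell$, so the problem can be split into overlapping ranges of scales. For an index set $J$, let $Q_J$ consist of the columns of $Q$ indexed by $J$.

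**Theorem 3.5 (Reduction to polynomial conditioning).** *Let $G$ have rank $r\ge1$, let $\varepsilon,\delta\in(0,1)$, and put $\varrho:=24r^{3/2}/(\varepsilon\delta)$. Apply Definition 3.1 to $B=(G^\top G)^4$, and set $\tau_\ell:=\Lambda_\ell^{1/8}$. For $i\in\mathbb Z$, define*

$$
I_i:=\{\ell:\varrho^{4i}\le\tau_\ell<\varrho^{4i+4}\},\qquad J_i:=I_{i-1}\cup I_i\cup I_{i+1},
$$

*and let*

$$
\check U:=\operatorname{Re}\sum_{i:\,I_i\ne\varnothing}\operatorname{msgn}(GQ_{J_i})\,Q_{J_i}^*Q_{I_i}Q_{I_i}^* .
$$

*The matrices $GQ_{J_i}$ in this sum have at most $3r$ columns in total. With probability at least $1-\delta$, each has condition number at most $\varrho^7$, and $\|\check U-\operatorname{msgn}(G)\|_{\rm F}\le\varepsilon$.*

Solving each subproblem to spectral error $\varepsilon/\sqrt r$ adds at most $\varepsilon$ to the Frobenius error. QDWH reaches spectral error $\eta$ on a matrix of condition number at most $\kappa$ in $O(\log\log\kappa+\log\log(1/\eta))$ steps [21, 22]. One step on all the subproblems together costs at most a constant times one step at full size. Hence the polar factor of any matrix can be computed to accuracy $2\varepsilon$, with probability $1-\delta$, at the cost of $O(\log\log\varrho)$ matrix products and QR factorizations. We have not tried to reduce the exponent $7$.

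### 3.4 Comparison with Newton–Schulz, QDWH and ZOLO-PD

**Definition 3.3 (Rational oracle).** A *rational oracle* returns $\rho(G):=\sum_j\rho(\sigma_j)u_jv_j^\top$, where $\rho$ is an odd real rational function with no pole at any $\sigma_j$. The function may be random and may depend on $G$ in any way. Its degree $d$ is the larger of the degrees of its numerator and denominator in lowest terms.

After $T$ inner steps, quintic NS iterations have $d\le5^T$ and QDWH has $d\le3^T$. ZOLO-PD with $s$ factorizations per step has $d\le(2s+1)^T$.

An optimizer might need only a good descent direction, rather than an accurate polar factor. We therefore also consider the *efficiency* of a nonzero square-integrable random direction $D$,

$$
\operatorname{eff}(D):=\frac{(\mathbb E\langle G,D\rangle)^2}{\|G\|_{\rm nuc}^2\,\|\mathbb EDD^\top\|_{\rm S}} .
$$

To interpret it, suppose that the curvature along each direction $\Delta$ is at most $\operatorname{tr}(\Delta^\top C\Delta)$, where $C\succeq0$ and $\operatorname{tr}C\le L$. A tuned step along $D$ then lowers the loss by at least $\operatorname{eff}(D)\|G\|_{\rm nuc}^2/(2L)$ in expectation. The exact polar factor has efficiency $1$. Theorems 3.3 and 3.4 give $\operatorname{eff}(\widetilde U)\ge\pi/4$ and $\operatorname{eff}(W)\ge\pi^2/16$.

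**Theorem 3.6 (Lower bound for rational oracles).** *Every rational oracle satisfies the following.*

*(i) If $G$ has $r\ge2$ singular values in geometric progression and condition number $\kappa>1$, then*

$$
\frac1r\,\mathbb E\|\rho(G)-\operatorname{msgn}(G)\|_{\rm F}^2\ge1-\left(\frac1r+\frac4{\log\kappa}\right)\mathbb Ed .
$$

*(ii) If $G$ has singular value $2^{-i}$ with multiplicity $2^i$ for $0\le i<N$, so that $r=2^N-1$, then*

$$
\operatorname{eff}(\rho(G))\le\frac{7\,\mathbb Ed}{\log_2(r+1)} .
$$

To match the mean-square error bound of (1), a rational oracle thus needs $\mathbb Ed\ge\frac17\min\{r,\log\kappa\}$. To keep a constant efficiency, it needs $\mathbb Ed$ of order at least $\log r$. No choice of coefficients achieves either with a bounded number of steps of bounded degree.

### 3.5 Convergence Analysis of PolarGrad with PolarQR

Let $f\colon\mathbb R^{m\times n}\to\mathbb R$ be differentiable with $f^\star:=\inf f>-\infty$. We write $G_k:=\nabla f(X_k)$, $r_k:=\operatorname{rank}G_k$ and $\bar r:=\min\{m,n\}$. Each oracle call uses a fresh sketch. We begin with the setting of [19].

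**Theorem 3.7 (PolarGrad).** *Suppose that $\nabla f$ is $L$-Lipschitz in the Frobenius norm and that $\|\nabla f\|_{\rm F}^2\ge2\mu(f-f^\star)$ with $\mu>0$. Put $\kappa_H:=L/\mu$. While $G_k\ne0$, let $X_{k+1}=X_k-\gamma_k\tilde\nu_k\widetilde U_k$, where $(\widetilde U_k,\tilde\nu_k)$ is the PolarQR output for $G_k$ and $\gamma_k=1/(L\|\widetilde U_k\|_{\rm F}^2)$. Then*

$$
\mathbb E[f(X_{k+1})-f^\star\mid X_k]\le\left(1-\frac{\pi/4}{\min\{r_k,\kappa_{G_k}\}\,\kappa_H}\right)(f(X_k)-f^\star).
$$

Up to the factor $\pi/4$, this implies both rates proved in [19] for the exact polar factor. The next result allows nonconvexity, gradient noise and momentum, and measures smoothness in the spectral norm.

**Assumption 3.1.** For all $X$ and $Y$, $\|\nabla f(X)-\nabla f(Y)\|_{\rm nuc}\le L_{\rm S}\|X-Y\|_{\rm S}$. Given the past, the stochastic gradient $\widehat G_k$ has mean $G_k$ and satisfies $\mathbb E\|\widehat G_k-G_k\|_{\rm F}^2\le\varsigma^2$.

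**Theorem 3.8 (PolarSGD with momentum).** *Suppose that Assumption 3.1 holds, and let $\beta\in[0,1)$. Set $M_0=\widehat G_0$ and $M_k=\beta M_{k-1}+(1-\beta)\widehat G_k$. Let $W_k$ be the bounded PolarQR output for $M_k$, and let*

$$
X_{k+1}=X_k-\gamma\langle M_k,W_k\rangle W_k,\qquad\gamma=\frac{1-\beta}{2L_{\rm S}} .
$$

*Then, with $\Delta_0:=f(X_0)-f^\star$,*

$$
\left(\frac1K\sum_{k<K}\mathbb E\|G_k\|_{\rm nuc}^2\right)^{1/2}\le4\sqrt{\frac{L_{\rm S}\Delta_0}{(1-\beta)K}}+5\varsigma\sqrt{\bar r\left(1-\beta+\frac1{(1-\beta)K}\right)} .
$$

Without noise, $\beta=0$ gives a dimension-free rate $O(K^{-1/2})$. With noise, $1-\beta=K^{-1/2}$ gives $O(K^{-1/4})$. The factor $\bar r$ comes from measuring the noise in the Frobenius norm, and the same proof incurs it with an exact oracle.

Unbiasedness also lets us compare trajectories.

**Theorem 3.9 (Matrix sign descent).** *Let $f$ be a convex quadratic with Hessian $\mathcal H\preceq LI$. From a common initial point and with deterministic step sizes $\gamma_k>0$, run*

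$$
X_{k+1}=X_k-\gamma_k\operatorname{msgn}(\nabla f(X_k)),\qquad \widetilde X_{k+1}=\widetilde X_k-\gamma_k\widetilde U_k,
$$

*where $\widetilde U_k$ is the PolarQR output for $\nabla f(\widetilde X_k)$. Then $E_k:=\widetilde X_k-X_k$ satisfies*

$$
\mathbb E\langle E_K,\mathcal HE_K\rangle\le(3+\theta_t)L\bar r\sum_{k<K}\gamma_k^2 .
$$

If the steps shrink while their sum stays fixed, the two trajectories merge in this seminorm. The oracle does not have to become more accurate, and the gradients may be singular along the way.

*Remark 3.1 (Polar-first momentum).* The polar-first method of [19] averages polar factors over time. With PolarQR the oracle errors are martingale differences. The resulting buffer therefore differs from the one built with exact polar factors of the same gradients by at most $(\theta_t-1)\bar r(1-\beta)/(1+\beta)$ in mean squared Frobenius norm. For $t=1$ and $\beta=0.95$, this is below $0.0071\,\bar r$.

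## 4 A Unifying View of Explicit and Implicit Preconditioners

Lau, Long and Su distinguish implicit preconditioners, such as the polar factor, from explicit ones, such as the inverse roots of Shampoo [15]. Both are functions of a Gram matrix, and the same factorization estimates both.

**Example 4.1 (Shampoo).** Let $D=A_1^{-1/4}GA_2^{-1/4}$, where $A_1$ and $A_2$ are the left and right accumulators. Estimate each root by Theorem 3.2 with $t=1$ and independent sketches, and call the result $\widetilde D$. Conditioning on one sketch at a time gives $\mathbb E\widetilde D=D$ and $\mathbb E\|\widetilde D\|_{\rm F}^2\le\theta(1/8)^2\|D\|_{\rm F}^2$. Hence $\mathbb E\|\widetilde D-D\|_{\rm F}^2\le0.113\,\|D\|_{\rm F}^2$ for all $A_1$, $A_2$ and $G$.

Damped roots are not power functions. For these, the logistic noise can be cancelled by a random phase.

**Theorem 4.1 (Holomorphic functions).** *Apply Definition 3.1 to a nonzero positive semidefinite matrix $B=A$, and let $\Theta$ be independent and uniform on $[-\pi/2,\pi/2]$. Let $\psi$ be holomorphic on a neighborhood of the set $\{z\neq0:\operatorname{Re}z\ge0\}$. Suppose that $|\psi(z)|\le C(|z|^\alpha+|z|^{-\alpha})$ on this set, for some $C$ and $0\le\alpha<2$. Then*

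$$
\mathbb E\sum_{\ell=1}^r\psi\big(e^{\mathrm i\Theta}\Lambda_\ell^{1/2}\big)\,q_\ell q_\ell^*=\psi(A).
$$

One factorization thus gives unbiased estimates of $(A+\lambda I)^{-1/2}$, $(A+\lambda I)^{-1/4}$, $e^{-\lambda A}$ and $\log A$ on the range of $A$, for all $\lambda\ge0$ at once.

## 5 Proofs

### 5.1 Proofs for Section 3.1

We use two classical facts.

*Bartlett decomposition.* A standard complex Gaussian $r\times r$ matrix equals $OR'$, where $O$ is Haar unitary, $R'$ is upper triangular and independent of $O$, and $(R'_{\ell\ell})^2\sim\mathrm{Gamma}(r-\ell+1,1)$.

*Gelfand–Naimark integral* [13, 17]. Let $S=\operatorname{Diag}(s_1,\dots,s_r)$ have distinct positive entries. Let $D_\ell$ be the $\ell$th leading principal minor of $O^*SO$, with $D_0=1$. For every $z\in\mathbb C^r$ for which the denominators are nonzero,

$$
\mathbb E\prod_{a=1}^r\left(\frac{D_a}{D_{a-1}}\right)^{z_a}
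=\frac{\det\big(s_j^{\,z_a+r-a}\big)_{a,j}}{\det\big(s_j^{\,r-a}\big)_{a,j}}\prod_{a<b}\frac{b-a}{z_a-z_b+b-a}.\tag{4}
$$

**Proof of Theorem 3.1.** By the SVD of $B$ and unitary invariance, $B\Omega=[v_1,\dots,v_r]\operatorname{Diag}(s)^{1/2}\Omega'$ with $\Omega'$ a standard complex Gaussian $r\times r$ matrix. The first factor has orthonormal columns, so it multiplies $Q$ and leaves $R$ unchanged. We may therefore assume that $S=\operatorname{Diag}(s)$ is $r\times r$ and that $S^{1/2}\Omega=QR$.

*Step 1: a scalar identity.* Fix a purely imaginary $\zeta\ne0$, and suppose first that the $s_j$ are distinct. The Bartlett decomposition gives $R_{\ell\ell}^2=(R'_{\ell\ell})^2D_\ell/D_{\ell-1}$, so $\Lambda_\ell$ is a product of three independent factors. Let $\mathcal V:=(s_j^{\,r-a})_{a,j}$. Apply (4) with $z_\ell=\zeta$ and all other $z_a=0$, and expand the numerator along row $\ell$:

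$$
\mathbb E\left(\frac{D_\ell}{D_{\ell-1}}\right)^\zeta=\left(\sum_js_j^\zeta\,\mathcal V_{\ell j}(\mathcal V^{-1})_{j\ell}\right)\prod_{a=1}^{\ell-1}\frac a{a-\zeta}\prod_{a=1}^{r-\ell}\frac a{a+\zeta}.
$$

The other two factors have moments

$$
\mathbb E(R'_{\ell\ell})^{2\zeta}=\Gamma(1+\zeta)\prod_{a=1}^{r-\ell}\frac{a+\zeta}a,\qquad
\mathbb E\chi_\ell^{-\zeta}=\Gamma(1-\zeta)\prod_{a=1}^{\ell-1}\frac{a-\zeta}a .
$$

The products cancel, leaving $\mathbb E\Lambda_\ell^\zeta=c(\zeta)\sum_js_j^\zeta\,\mathcal V_{\ell j}(\mathcal V^{-1})_{j\ell}$. Since $\sum_\ell(\mathcal V^{-1})_{j\ell}\mathcal V_{\ell j}=1$, summing over $\ell$ gives

$$
\sum_\ell\mathbb E\Lambda_\ell^\zeta=c(\zeta)\sum_js_j^\zeta .\tag{5}
$$

As $|\Lambda_\ell^\zeta|=1$, bounded convergence extends (5) to all positive $s_1,\dots,s_r$.

*Step 2: the diagonal entries.* Let $\Omega_\ell$ consist of the first $\ell$ columns of $\Omega$. Then $\prod_{a\le\ell}R_{aa}^2=\det(\Omega_\ell^*S\Omega_\ell)$, and

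$$
\frac{\partial\log\det(\Omega_\ell^*S\Omega_\ell)}{\partial\log s_j}
=\big[S^{1/2}\Omega_\ell(\Omega_\ell^*S\Omega_\ell)^{-1}\Omega_\ell^*S^{1/2}\big]_{jj}=\sum_{a\le\ell}|Q_{ja}|^2 .
$$

The last equality holds because the bracketed matrix is the orthogonal projector onto the span of $q_1,\dots,q_\ell$. Subtracting the same formula for $\ell-1$ gives

$$
\frac{\partial\log\Lambda_\ell}{\partial\log s_j}=|Q_{j\ell}|^2 .
$$

The derivative of $\Lambda_\ell^\zeta$ is therefore bounded by $|\zeta|$, and we may differentiate (5) under the expectation. Dividing by $\zeta$, we obtain

$$
\mathbb E\sum_\ell|Q_{j\ell}|^2\Lambda_\ell^\zeta=c(\zeta)s_j^\zeta=\mathbb E(s_jZ)^\zeta .
$$

So the probability measure $\mathbb E\sum_\ell|Q_{j\ell}|^2\,\mathbf 1\{\log\Lambda_\ell\in\cdot\}$ has the characteristic function of $\log(s_jZ)$, and hence equals its law. This proves (3) on the diagonal. Summing over $j$ also shows that $\mathbb E\sum_\ell|\phi(\Lambda_\ell)|<\infty$.

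*Step 3: the off-diagonal entries.* Changing the sign of row $j$ of $\Omega$ preserves its law. It changes the sign of row $j$ of $Q$ and leaves $R$ unchanged. Hence $\mathbb E\sum_\ell\phi(\Lambda_\ell)Q_{j\ell}\overline{Q_{j'\ell}}=0$ for $j'\ne j$. ∎

**Proof of Theorem 3.2.** Here $S=A^{2t}$. Let $P:=c(\zeta)^{-1}\sum_\ell\Lambda_\ell^\zeta q_\ell q_\ell^*$. Since $|\zeta|<1$, Theorem 3.1 gives $\mathbb EP=S^\zeta=A^p$. If $|\zeta|<1/2$, it also gives

$$
\mathbb EP^2=c(\zeta)^{-2}\,\mathbb E\sum_\ell\Lambda_\ell^{2\zeta}q_\ell q_\ell^*=\theta(\zeta)A^{2p}.
$$

Because $\mathbb E\chi_\ell^{-\zeta}=\Gamma(\ell-\zeta)/\Gamma(\ell)$, we have $\widehat P_p=\operatorname{Re}\mathbb E[P\mid\Omega]$. This matrix is symmetric, and its mean is the real matrix $A^p$. For real $x$, Jensen's inequality gives

$$
\mathbb E\|\widehat P_px\|^2\le\mathbb E\|Px\|^2=\theta(\zeta)\|A^px\|^2 .
$$

Subtracting $\|A^px\|^2$ gives the variance bound. ∎

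### 5.2 Proofs for Section 3.2

**Proof of Theorem 3.3.** Apply Theorem 3.2 with $p=\pm1/2$, noting that $\theta$ is even. The claims on $\widetilde H$ are immediate. Next, $\mathbb E\widetilde U=GA^{-1/2}=U$ and

$$
\mathbb E\widetilde U\widetilde U^\top=G\,\mathbb E\big[\widehat P_{-1/2}^{\,2}\big]\,G^\top\preceq\theta_tGA^{-1}G^\top=\theta_tUU^\top .
$$

Thus $\mathbb E(\widetilde U-U)(\widetilde U-U)^\top\preceq(\theta_t-1)UU^\top$, which gives the two error bounds.

Finally, $\tilde\nu=\sum_j\sigma_j\,u_j^\top\widetilde Uv_j$. Each $u_j^\top\widetilde Uv_j$ has mean $1$ and second moment at most $\theta_t$. Linearity and Minkowski's inequality give the claims on $\tilde\nu$. ∎

**Proof of Theorem 3.4.** Write an SVD $V=\sum_ix_ia_ib_i^\top$. Then $W$ has singular values $2x_i/(1+x_i^2)\le1$, and

$$
2V-W=\sum_i\frac{2x_i^3}{1+x_i^2}\,a_ib_i^\top,\qquad 0\le\frac{2x_i^3}{1+x_i^2}\le x_i^2 .
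$$

For any vectors $u$ and $v$, it follows that

$$
u^\top(2V-W)v\le\sum_ix_i^2\,|u^\top a_i|\,|b_i^\top v|\le\tfrac12\big(\|V^\top u\|^2+\|Vv\|^2\big).
$$

Applying this to the singular pairs of $G$ gives

$$
\langle G,W\rangle\ge\frac2{\theta_t}\tilde\nu-\frac1{2\theta_t^2}\sum_j\sigma_j\big(\|\widetilde U^\top u_j\|^2+\|\widetilde Uv_j\|^2\big).\tag{6}
$$

Theorem 3.3 controls the first norm in the sum. For the second, put $p_{ij}:=v_i^\top\widehat P_{-1/2}v_j=p_{ji}$. The matrix $\widehat P_{-1/2}$ vanishes on $\ker G$, so $\widetilde U=\sum_{i,j}\sigma_ip_{ij}u_iv_j^\top$. Using symmetry and $\sigma_i^2\sigma_j+\sigma_j^2\sigma_i\le\sigma_i^3+\sigma_j^3$, we get

$$
\sum_j\sigma_j\|\widetilde Uv_j\|^2=\sum_{i,j}\sigma_i^2\sigma_jp_{ij}^2\le\sum_{i,j}\sigma_i^3p_{ij}^2=\sum_i\sigma_i\|\widetilde U^\top u_i\|^2 .
$$

The last sum has expectation at most $\theta_t\|G\|_{\rm nuc}$. Taking expectations in (6) yields $\mathbb E\langle G,W\rangle\ge(2/\theta_t-1/\theta_t)\|G\|_{\rm nuc}$. Finally, $\theta_t\le\theta_1=4/\pi$ because $\tan(x)/x$ increases on $(0,\pi/2)$. ∎

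### 5.3 Proof for Section 3.3

**Proof of Theorem 3.5.** Each index lies in at most three of the sets $J_i$, which gives the column count. Let $A=G^\top G$ and $\widehat A:=\sum_\ell\tau_\ell q_\ell q_\ell^*$. We work on the complex span of the $q_\ell$. This is the range of $A$, and both matrices are positive definite on it.

*Step 1: comparing $A$ and $\widehat A$.* For $y\in\mathcal Y:=\{-2,\pm1,\pm\frac12\}$, Theorem 3.1 gives $\mathbb E\widehat A^{-2y}=c(y/4)A^{-2y}$. Hence $\mathbb E\|A^y\widehat A^{-y}\|_{\rm F}^2=r\,c(y/4)$. These five numbers sum to less than $6r$. By Markov's inequality, with probability at least $1-\delta$,

$$
\|A^y\widehat A^{-y}\|_{\rm S}=\|\widehat A^{-y}A^y\|_{\rm S}\le C:=\sqrt{6r/\delta}\qquad\text{for all }y\in\mathcal Y.\tag{7}
$$

Assume (7) from now on. For $J=J_i$, the matrix $GQ_J$ has the singular values of $(A^{1/2}\widehat A^{-1/2})\,\widehat A^{1/2}Q_J$. The first factor has condition number at most $C^2\le\varrho$, and the second at most $\varrho^6$. This proves the bound $\varrho^7$.

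*Step 2: localizing a resolvent.* Fix $\ell\in I_i$, and write $q=q_\ell$, $J=J_i$ and $A_J:=Q_J^*AQ_J$. Dividing $A$ and $\widehat A$ by $\tau_\ell$, and $G$ by $\sqrt{\tau_\ell}$, changes neither (7) nor any polar factor. So we assume $\tau_\ell=1$. Then $\|A^yq\|\le C$ for $y\in\mathcal Y\cup\{0\}$. For $\lambda>0$, let

$$
x:=(A+\lambda I)^{-1}q,\qquad x_J:=Q_J(A_J+\lambda I)^{-1}Q_J^*q,\qquad z:=(I-Q_JQ_J^*)x .
$$

For $y=\pm1$, (7) gives

$$
\|\widehat A^yx\|\le C\|A^yx\|\le C\min\{\|A^{y-1}q\|,\ \|A^yq\|/\lambda\}\le C^2\min\{1,1/\lambda\}.
$$

Every index $a\notin J$ has $\tau_a\ge\varrho^4$ or $\tau_a\le\varrho^{-4}$. Therefore

$$
\max\{\|z\|,\|\widehat A^{1/2}z\|\}\le\varrho^{-2}\big(\|\widehat Ax\|+\|\widehat A^{-1}x\|\big)\le2C^2\varrho^{-2}\min\{1,1/\lambda\}.
$$

Since $Q_J^*(A+\lambda I)(x-x_J)=0$, the vector $x_J$ is the best approximation of $x$ from the range of $Q_J$ in the norm $\|(A+\lambda I)^{1/2}\cdot\|$. Comparing it with $Q_JQ_J^*x$ gives

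$$
\|G(x-x_J)\|\le\|(A+\lambda I)^{1/2}z\|\le C\|\widehat A^{1/2}z\|+\sqrt\lambda\,\|z\|\le4C^3\varrho^{-2}.\tag{8}
$$

We also have $\|Gx\|\le\|A^{1/2}q\|/\lambda$. As $q$ lies in the range of $Q_J$, likewise $\|Gx_J\|\le\|A_J^{1/2}Q_J^*q\|/\lambda=\|A^{1/2}q\|/\lambda$. Hence

$$
\|G(x-x_J)\|\le2C/\lambda.\tag{9}
$$

*Step 3: integration.* The formula $a^{-1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}(a+\lambda)^{-1}d\lambda$ gives

$$
e_\ell:=\operatorname{msgn}(G)q-\operatorname{msgn}(GQ_J)Q_J^*q=\frac1\pi\int_0^\infty\lambda^{-1/2}\,G(x-x_J)\,d\lambda .
$$

For $a,b>0$, we have $\int_0^\infty\lambda^{-1/2}\min\{a,b/\lambda\}\,d\lambda=4\sqrt{ab}$. So (8) and (9) imply

$$
\|e_\ell\|\le\frac4\pi\sqrt{8C^4\varrho^{-2}}\le\frac{4C^2}\varrho=\frac\varepsilon{\sqrt r}.
$$

Finally, $\operatorname{msgn}(G)-\check U=\operatorname{Re}\sum_\ell e_\ell q_\ell^*$, whose Frobenius norm is at most $\varepsilon$. ∎

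### 5.4 Proof for Section 3.4

**Proof of Theorem 3.6.** Let $h>0$ and $x_i=e^{-hi}$ for $0\le i<N$, and write $\rho_i:=\rho(x_i)$. We first show that

$$
\Big(\sum_i\rho_i\Big)^2\le d\Big(1+\frac4h\Big)\sum_i\rho_i^2 .\tag{10}
$$

We use the classical rank bound for Loewner matrices [3]. Write $\rho=a/b$ in lowest terms. Since $\rho$ is odd, its poles are symmetric about zero, and

$$
\frac{\rho(x)+\rho(y)}{x+y}=\frac1{b(x)b(-y)}\cdot\frac{a(x)b(-y)-a(-y)b(x)}{x+y}.
$$

The last fraction is a polynomial of degree less than $d$ in $x$. Hence the symmetric matrix

$$
\mathcal K_{ij}:=\sqrt{x_ix_j}\,\frac{\rho_i+\rho_j}{x_i+x_j}=\frac{\rho_i+\rho_j}{2\cosh(h(i-j)/2)}
$$

has rank at most $d$, so $(\operatorname{tr}\mathcal K)^2\le d\|\mathcal K\|_{\rm F}^2$. Its trace is $\sum_i\rho_i$. Using $(\rho_i+\rho_j)^2\le2\rho_i^2+2\rho_j^2$ and comparing a sum with an integral,

$$
\|\mathcal K\|_{\rm F}^2\le\sum_i\rho_i^2\sum_{j\in\mathbb Z}\operatorname{sech}^2(hj/2)\le\Big(1+\frac4h\Big)\sum_i\rho_i^2 .
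$$

This proves (10).

For (i), rescale so that $\sigma_1=1$, and take $N=r$ and $h=\log\kappa/(r-1)$. By (10) and the AM–GM inequality, $2\sum_i\rho_i\le d(1+4/h)+\sum_i\rho_i^2$. Thus

$$
\|\rho(G)-\operatorname{msgn}(G)\|_{\rm F}^2=\sum_i(\rho_i-1)^2\ge r-d(1+4/h).
$$

Divide by $r$, use $rh\ge\log\kappa$, and take expectations.

For (ii), take $h=\log2$, so that $1+4/h<7$. Here $\|G\|_{\rm nuc}=N$, $\langle G,\rho(G)\rangle=\sum_i\rho_i$ and $\|\mathbb E\rho(G)\rho(G)^\top\|_{\rm S}=\max_i\mathbb E\rho_i^2$. By (10) and the Cauchy–Schwarz inequality,

$$
\Big(\mathbb E\sum_i\rho_i\Big)^2\le7\,\mathbb Ed\cdot N\max_i\mathbb E\rho_i^2 .
$$

Dividing by $N^2\max_i\mathbb E\rho_i^2$ proves the claim. ∎

### 5.5 Proofs for Section 3.5

**Proof of Theorem 3.7.** Smoothness and the choice of $\gamma_k$ give

$$
f(X_{k+1})\le f(X_k)-\frac{\tilde\nu_k^2}{2L\|\widetilde U_k\|_{\rm F}^2}.
$$

Conditionally on $X_k$, the Cauchy–Schwarz inequality and Theorem 3.3 give

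$$
\mathbb E\frac{\tilde\nu_k^2}{\|\widetilde U_k\|_{\rm F}^2}\ge\frac{(\mathbb E\tilde\nu_k)^2}{\mathbb E\|\widetilde U_k\|_{\rm F}^2}\ge\frac\pi4\cdot\frac{\|G_k\|_{\rm nuc}^2}{r_k}.
$$

We have $\|G_k\|_{\rm nuc}\ge\|G_k\|_{\rm F}$. Multiplying the bounds $\|G_k\|_{\rm nuc}\ge r_k\sigma_{r_k}$ and $\|G_k\|_{\rm nuc}\ge\|G_k\|_{\rm F}^2/\sigma_1$ also gives $\|G_k\|_{\rm nuc}^2\ge r_k\|G_k\|_{\rm F}^2/\kappa_{G_k}$. Hence $\|G_k\|_{\rm nuc}^2/r_k\ge\|G_k\|_{\rm F}^2/\min\{r_k,\kappa_{G_k}\}$. The inequality $\|G_k\|_{\rm F}^2\ge2\mu(f(X_k)-f^\star)$ completes the proof. ∎

**Proof of Theorem 3.8.** Put $\nu_k:=\langle M_k,W_k\rangle$. Since $\|W_k\|_{\rm S}\le1$, smoothness gives

$$
f(X_{k+1})\le f(X_k)-\gamma\Big(1-\frac{1-\beta}4\Big)\nu_k^2+\gamma|\nu_k|\,\|M_k-G_k\|_{\rm nuc}.\tag{11}
$$

As in [5], split $M_k-G_k=N_k+D_k$ into noise and drift. Here $N_0=\widehat G_0-G_0$, $D_0=0$, and

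$$
N_k=\beta N_{k-1}+(1-\beta)(\widehat G_k-G_k),\qquad D_k=\beta(D_{k-1}+G_{k-1}-G_k).
$$

For a random sequence $Y=(Y_k)$, let $[Y]:=(\sum_{k<K}\mathbb E\|Y_k\|_{\rm nuc}^2)^{1/2}$, with absolute values for scalars. All such quantities below are finite, by induction on $k$.

The noise increments are martingale differences, so $\mathbb E\|N_k\|_{\rm F}^2\le(\beta^{2k}+1-\beta)\varsigma^2$. The drift satisfies $\|D_k\|_{\rm nuc}\le L_{\rm S}\gamma\sum_{i<k}\beta^{k-i}|\nu_i|$. Using Young's convolution inequality for the drift, we obtain

$$
[N]^2\le\bar r\varsigma^2\Big((1-\beta)K+\frac1{1-\beta}\Big),\qquad[D]\le\frac\beta2[\nu].\tag{12}
$$

Sum (11) over $k<K$, take expectations and apply the Cauchy–Schwarz inequality. Since $1-\frac{1-\beta}4-\frac\beta2\ge\frac12$, this gives $\frac12[\nu]^2\le\Delta_0/\gamma+[\nu][N]$. Hence

$$
[\nu]\le2\sqrt{L_{\rm S}\Delta_0/(1-\beta)}+2[N].
$$

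By Theorem 3.4 and the conditional Jensen inequality, $[M]\le\frac4\pi[\nu]$. Therefore

$$
[G]\le[M]+[D]+[N]\le2[\nu]+[N]\le4\sqrt{L_{\rm S}\Delta_0/(1-\beta)}+5[N].
$$

Insert (12) and divide by $\sqrt K$. ∎

**Proof of Theorem 3.9.** Let $G_k':=\nabla f(\widetilde X_k)$, so that $\mathcal HE_k=G_k'-G_k$. Let $F_k:=\widetilde U_k-\operatorname{msgn}(G_k)$. Given the past, Theorem 3.3 shows that $F_k$ has mean $\operatorname{msgn}(G_k')-\operatorname{msgn}(G_k)$ and that $\mathbb E\|F_k\|_{\rm F}^2\le4\bar r+(\theta_t-1)\bar r$.

The matrix $\operatorname{msgn}(G)$ is a subgradient of the nuclear norm at $G$. By monotonicity of subgradients, $\mathbb E\langle\mathcal HE_k,F_k\rangle\ge0$. Expanding $E_{k+1}=E_k-\gamma_kF_k$ now gives

$$
\mathbb E\langle E_{k+1},\mathcal HE_{k+1}\rangle\le\mathbb E\langle E_k,\mathcal HE_k\rangle+(3+\theta_t)L\bar r\gamma_k^2 .
$$

Summing over $k$ proves the claim. ∎

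### 5.6 Proof for Section 4

**Proof of Theorem 4.1.** By Theorem 3.1 and Fubini's theorem, it suffices to show that $\mathbb E\psi(ae^{\mathrm i\Theta}Z^{1/2})=\psi(a)$ for each $a>0$. The growth condition ensures integrability.

Let $g(w):=\psi(ae^{w/2})$ on the strip $|\operatorname{Im}w|\le\pi$, and let $\Phi$ be an antiderivative of $g$. The density of $\log Z$ is $1/(4\cosh^2(x/2))$. Integrating over $\Theta$ first,

$$
\mathbb E\,g(\log Z+2\mathrm i\Theta)=\frac1{2\pi\mathrm i}\int_{\mathbb R}\frac{\Phi(x+\mathrm i\pi)-\Phi(x-\mathrm i\pi)}{4\cosh^2(x/2)}\,dx .
$$

We have $\sinh^2((x\pm\mathrm i\pi)/2)=-\cosh^2(x/2)$. So the integral equals the counterclockwise integral of $\Phi(w)/(4\sinh^2(w/2))$ along the boundary of the strip. Vertical segments at $\operatorname{Re}w\to\pm\infty$ contribute nothing, because $\alpha<2$. The only singularity in the strip is at $w=0$, where $4\sinh^2(w/2)=w^2(1+O(w^2))$. The residue there is $\Phi'(0)=\psi(a)$. ∎

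## 6 Discussion

In this work, we have shown that the number of matrix operations needed for gradient-anisotropy preconditioning does not have to depend on the anisotropy. One QR factorization gives both polar factors exactly in expectation, with a universal variance bound. The same identity yields a bounded descent direction, a high-accuracy algorithm and unbiased explicit preconditioners. Rational iterations of bounded degree cannot give the same error or descent guarantees.

Three limitations remain. First, like the inner-step bounds of [19], our results count operations in exact arithmetic. Multiplying by $G^\top G$ squares the condition number. The same $Q$ and pivots can instead be obtained by orthogonalizing after each multiplication and multiplying the diagonals, but we have not analyzed rounding errors. Second, the proof of Theorem 3.1 relies on the sketch being complex. This costs a constant factor, and we know no exact analogue for real sketches. Third, we report no experiments and make no claim about running time. QDWH needs at most six steps in double precision [21], and NS iterations use only matrix products, so they may remain faster on current accelerators. Whether an unbiased oracle improves the training of embedding and head layers is an empirical question that we leave for future work.
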